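# When Can Transformers Count Approximately?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yehudai et al. proved that a one-layer transformer with $h$ heads, head dimension $d$ and precision $p$ can compute the count of the most frequent of $n$ tokens, from a vocabulary of size $m$, only if $dhp=\Omega(\min\{m,n\})$. But how wrong must a smaller model be? We show that its worst-case error is $\Omega(n/\sqrt{dhp})$ as soon as $m$ exceeds $dhp$ by a constant factor and $n$ exceeds it by a polylogarithmic factor. This holds for arbitrary positional embeddings and an arbitrary MLP. Consequently, the size needed for error $E$ is $\min\{m,n,n^2/E^2\}$ up to polylogarithmic factors, so error $\sqrt n$ is almost as expensive as an exact answer. Two-party communication arguments cannot give more than about $n/E$. For long contexts and vocabularies polynomial in the model size, we determine the optimal error up to a constant factor: past the threshold for exact counting, it is $\Theta(n\sqrt{\log n/(dhp)})$.

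## 1 Introduction

Counting is one of the simplest ways to test whether a language model can aggregate information over its whole context. Yehudai et al. (2024) studied it through the Most Frequent Element (MFE) task, in which the model must report the largest number of occurrences of any token. Their main impossibility result (Theorem 5.1 there) says that one attention layer solves MFE only if $dhp=\Omega(\min\{m,n\})$.

That result concerns exact answers, and its hard instances have answer 1 or 2. It is consistent with a tiny model that is never off by more than one. Such a model would be entirely adequate for a question like this:

> *Here is a log of one million requests. Roughly how many came from the busiest user?*

We determine how well one layer can answer such questions. Our main result is that the error is $\Omega(n/\sqrt{dhp})$, with a further logarithmic gain for long contexts. In particular, the lower bound of Yehudai et al. survives an additive error of $\sqrt n$, at the cost of a factor $\log^3 n$.

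We then show that known sketches, implemented by attention, attain our bound. For $p=\Theta(\log n)$ and $n\ge(dh)^{1+\epsilon}$, this locates the phase transition up to a constant factor and measures its height. The error is zero while $m$ is at most a constant multiple of $dh$. At a larger constant multiple it is already $\Theta(n/\sqrt{dh})$.

The communication argument behind the exact bound cannot prove this. Suppose two players share the input. The first can send the tokens that she sees more than $E$ times, together with their counts. This gives error $E$ with $O((n/E)\log(mn))$ bits. At $m=n$ and $E=\sqrt n$, about $\sqrt n$ bits of communication therefore suffice, whereas we show that attention needs about $n$ bits. Our proof uses a property that the communication model forgets: attention combines its inputs by *adding* them.

## 2 Related Work

Besides their MFE bound, Yehudai et al. (2024) use the Welch bound to show that one particular solution to Query Count, a histogram read out by a dot product, has error $\Omega(\sqrt n)$ (Theorem 4.2 there). A later version of their paper adds lower bounds on the Lipschitz constant of deep counting models. Behrens et al. (2024) and Sälzer et al. (2025) study other aspects of counting. The communication method for attention was introduced by Sanford et al. (2023), and Chakrabarti et al. (2026) use it to obtain sharp precision thresholds.

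The rate that we obtain is familiar from sketching. Estimating all frequencies to within $\varepsilon n$ takes $\Omega(\varepsilon^{-2})$ real linear measurements, by an argument of Gluskin (see Nelson et al., 2014). Ganguly (2008) rediscovered that argument and proved a corresponding space bound for deterministic algorithms on streams with deletions. These are the closest earlier results, and we use their linear algebra step. Our upper bound uses the Reed–Solomon sketch described by Nelson et al. (2014), which goes back to Kautz and Singleton (1964).

A related line of work converts streaming algorithms that support deletions into linear sketches (Li et al., 2014; Kallaugher and Price, 2020). Gribelyuk et al. (2025) use lattice smoothing to transfer lower bounds from real sketches to integer sketches.

These results do not cover our setting. A transformer sees no deletions, and without deletions the recurrent algorithm of Misra and Gries (1982) needs only $O(1/\varepsilon)$ counters. Moreover, with positional embeddings the attention output is not a function of the histogram. Each position contributes through its own map and can be used only once. To our knowledge, no quadratic lower bound was known for such sums.

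## 3 Problem Setup

The input is $x\in[m]^n$, where $n\ge4$ and $m\ge2$. Let $c_z(x)$ be the number of occurrences of $z$ in $x$. The two tasks are:

- Most Frequent Element (MFE): output $\max_z c_z(x)$.
- Query Count (QC): output $c_{x_n}(x)$.

The *error* of a model is the largest absolute difference, over all inputs, between its output and the correct answer. We write $\log$ for $\log_2$ and use the following notation:

- $h$: the number of heads.
- $d$: the dimension of each head, with $D=dh$.
- $p$: the precision in bits.
- $s=(d+1)hp$. Thus $s\ge2$ and $dhp\le s\le2dhp$.

Head $j$ gives position $i$ a weight $\alpha_{ij}>0$, the exponential of its logit, and a value $v_{ij}\in\mathbb R^d$. We allow both to be arbitrary functions of $(i,x_i,x_n)$, which covers all token and positional embeddings. The output is

$$
F\Big(x_n,\frac{A_1}{Z_1},\dots,\frac{A_h}{Z_h}\Big),\qquad Z_j=\sum_{i=1}^n\alpha_{ij},\quad A_j=\sum_{i=1}^n\alpha_{ij}v_{ij},
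$$

where $F$ is an arbitrary function representing the MLP.

As in Yehudai et al. (2024), arithmetic is exact in registers of $p$ bits. We use only one consequence of this: each $Z_j$ and each coordinate of $A_j$ (or alternatively of $A_j/Z_j$) takes at most $2^p$ values. Hence, once $x_n$ is fixed, the output is determined by a sum

$$
(Z_j,A_j)_{j\le h}=\sum_{i=1}^n f_i(x_i) \tag{1}
$$

that takes at most $2^s$ values. Our lower bounds also allow the individual summands to be rounded in any way before they are added.

## 4 Analyzing Approximate Counting

We first state the lower bound. We then reduce it to a statement about sums of the form (1), and give two further consequences of that statement.

### 4.1 Small Models Must Have Large Error

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Suppose that*

$$
n\ge Cs\log^3s\qquad\text{and}\qquad m\ge C\kappa,\qquad\text{where }\ \kappa=\Big\lceil\frac{s}{\log(n/s)}\Big\rceil .
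$$

*Then every one-layer transformer with parameters $d,h,p$ has error at least $cn/\sqrt\kappa$ on MFE.*

Since $\kappa\le s$, the error is $\Omega(n/\sqrt{dhp})$. The next corollary expresses this as a bound on size, valid for all $m$ and $n$.

**Corollary 4.2.** *A one-layer transformer with error at most $E$ on MFE satisfies*

$$
dhp=\Omega\left(\min\left\{m,\ \frac{n^2}{(E+1)^2},\ \frac{n}{\min\{E+1,\log^3n\}}\right\}\right).
$$

The case $E=0$ is Theorem 5.1 of Yehudai et al. The case $E=\sqrt n$ gives $dhp=\Omega(\min\{m,n/\log^3n\})$.

### 4.2 Sums Confuse Very Different Counts

Both results rest on the following theorem.

**Theorem 4.3.** *There is an absolute constant $C_0$ with the following property. Let $G$ be an abelian group, let $f_1,\dots,f_N:[m]\to G$ be arbitrary maps, and let $s\ge2$ be an integer. Suppose that $S(x)=\sum_i f_i(x_i)$ takes at most $2^s$ values on $[m]^N$, and that*

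$$
N\ge C_0s\log^3s,\qquad m\ge C_0\kappa_N,\qquad\text{where }\ \kappa_N=\lceil s/\log(N/s)\rceil .
$$

*Then there are $x,x'\in[m]^N$ and $z\in[m]$ such that*

$$
S(x)=S(x')\qquad\text{and}\qquad c_z(x)-c_z(x')\ge\frac{N}{100\sqrt{\kappa_N}}.
$$

The proof is in Appendix A. The idea is as follows. If the summands were real vectors of dimension $O(\kappa_N)$, and a position could hold a fractional mixture of tokens, then the Gluskin–Ganguly argument would give the two inputs. The difficulty is to obtain actual sequences with *exactly* equal sums, since an arbitrary MLP can exploit any difference.

We therefore set aside some positions to correct rounding errors. A shattering argument shows that these positions can simulate a small family of group elements, each available many times. A decomposition of the lattice of relations in this family then attaches a short real vector to most pairs of a position and a token. Whenever two sums of these vectors are close, the reserved positions can make the true sums equal.

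To apply the theorem, put $N=\lfloor n/3\rfloor\ge n/5$, fix $x_n=1$, and let $S$ be the sum of the first $N$ terms of (1). Fixing the other positions shows that $S$ takes at most $2^s$ values.

**Lemma 4.4.** *If the transformer has error at most $E$ on MFE and $S(x)=S(x')$, then $|c_z(x)-c_z(x')|\le2E$ for every $z$.*

*Proof.* Extend both prefixes by $n-1-N\ge N+1$ copies of $z$, followed by the token 1. The two inputs receive the same output. In each of them, every other token occurs at most $N+1$ times, so $z$ is a most frequent token. The correct answers therefore differ by $c_z(x)-c_z(x')$. □

*Proof of Theorem 4.1.* When $n/s\ge25$ we have $\log(N/s)\ge\frac12\log(n/s)$, so $\kappa_N\le2\kappa$. For large $C$, Theorem 4.3 applies, and Lemma 4.4 gives $2E\ge n/(500\sqrt{2\kappa})$. □

*Proof of Corollary 4.2.* First suppose that $E+1>\log^3n$. If $s>m/C$ or $Cs\log^3s>n$, the claimed bound holds. Otherwise Theorem 4.1 gives $E\ge cn/\sqrt s$, and it holds again.

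For $E+1\le\log^3n$ we use a standard counting argument. Let $r=\lfloor2E\rfloor+1$ and $q=\lfloor N/r\rfloor$. Given a multiset of $q$ tokens, write each of its members $r$ times and pad to length $N$ with the token 1. By Lemma 4.4, different multisets give different values of $S$. Hence

$$
2^s\ge\binom{q+m-1}{q}\ge2^{\min\{q,m-1\}}.
$$

Since also $s\ge2$, we get $s=\Omega(\min\{m,n/(E+1)\})$. □

### 4.3 Real Arithmetic and Query Count

Finite precision can be replaced by a bound on the sensitivity of the MLP. No bound on the attention logits is needed.

**Corollary 4.5.** *Consider a one-layer transformer that uses exact real arithmetic. Suppose its values lie in $[-V,V]^d$ and $F$ is $\lambda$-Lipschitz in the head outputs with respect to $\ell_\infty$. Then Theorem 4.1 holds for it with $p=\lceil\log(8n^2(1+\lambda V))\rceil$.*

For example, suppose $\lambda V\le n^{O(1)}$, $n\ge D^{1+\epsilon}$ and $n$ is large. Then the error is $\Omega(n/\sqrt D)$ once $m$ exceeds a constant multiple of $D$.

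We can also extend the failure of the histogram solution for QC to every MLP and every positional embedding.

**Corollary 4.6.** *Suppose that the weights and values at positions $i<n$ do not depend on the query $x_n$. Then Theorem 4.1 also holds for QC.*

Both corollaries are proved in Appendix B.

## 5 The Lower Bound Is Attained

Let $b=\lceil\log(n+1)\rceil$ and $K=D(\lfloor p/b\rfloor-1)$. The construction below stores $K$ counters in the attention output.

**Proposition 5.1.** *If $K\ge4$, there is a one-layer transformer with parameters $d,h,p$ whose error on MFE is at most*

$$
\frac{8n}{\sqrt K}\cdot\frac{\log m}{\log K}.
$$

*If $K\ge\min\{m,2n\log m\}$, there is one with error zero.*

*Proof.* Assign a codeword $w_y\in\{0,1\}^K$ to each token $y$. Split it into $D$ blocks, read each block as an integer in base $2^b$, and multiply these integers by $n$. Use them as the value coordinates of $y$, and set all logits to zero. Then $Z_j=n$, and every coordinate of $A_j$ is an integer below $2^p$. The base-$2^b$ digits of the head outputs are the entries of $\sum_iw_{x_i}$. Since there are finitely many inputs, an MLP can compute any function of this vector.

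For the first claim, take a prime $q\in[\sqrt K/2,\sqrt K]$. Assign to the tokens distinct polynomials over $\mathbb F_q$ of degree less than $\ell=\lceil\log m/\log q\rceil$. Let $w_y$ be the indicator of the graph of the polynomial of $y$ in $\mathbb F_q^2$, padded with zeros. Each graph has $q$ points, and two graphs share at most $\ell-1$. Therefore, for every $z$,

$$
0\le\frac1q\Big\langle w_z,\sum_iw_{x_i}\Big\rangle-c_z(x)\le\frac{n(\ell-1)}q .
$$

Output the largest of these estimates. The bound follows from $\ell-1\le\log m/\log q$ and $\log q\ge\frac14\log K$.

For the second claim, use one-hot codewords if $K\ge m$. If $K\ge2n\log m$, use uniformly random codewords. Two different histograms then have the same sum with probability at most $2^{-K}$, and there are fewer than $m^{2n}$ pairs. So some choice of codewords determines the histogram. □

**Corollary 5.2.**

*(a) Fix $\epsilon>0$ and $a>1$. There is $C'$ such that, whenever $p\ge2b$, $n\ge s^{1+\epsilon}$ and $C'K\le m\le K^a$, the least error of a one-layer transformer on MFE is*

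$$
\Theta\left(n\sqrt{\frac{\log n}{dhp}}\right).
$$

*The constants depend only on $\epsilon$ and $a$. For $m\le K$ the least error is zero.*

*(b) For $1\le E\le n$, the least value of $dhp$ that permits error $E$ is $\min\{m,n,n^2/E^2\}$, up to factors polynomial in $\log(mn)$.*

*Proof.* In (a), $p\ge2b$ gives $K=\Theta(s/\log n)$. A large $C'$ forces $K$, and hence $s$, to be large, so $n\ge Cs\log^3s$. Also $\log(n/s)\ge\frac{\epsilon}{1+\epsilon}\log n$, so $\kappa=\Theta(K)$. Now apply Theorem 4.1 and Proposition 5.1. For (b), combine Corollary 4.2 with Proposition 5.1 at $p=2b$. □

## 6 Conclusion

A single attention layer that is too small to count exactly is also far from counting approximately. With $s$ bits of attention output its error is about $n/\sqrt s$, and positional embeddings, extra heads and larger MLPs do not improve this rate at fixed $s$. A recurrent algorithm with the same memory achieves about $n/s$. The gap comes from the additive form of attention.

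## 7 Limitations

Our bounds concern one layer and worst-case inputs. They make no claim about deeper models or about accuracy on a particular distribution. Theorem 4.1 needs $n\ge Cs\log^3s$, and we do not know whether $n\ge Cs$ suffices. Outside the range of Corollary 5.2(a), our upper and lower bounds may differ by polylogarithmic factors. Finally, we assume that sums are accumulated exactly. Floating-point accumulation whose result depends on the order of summation is not covered.

## A Proofs from Section 4.2

### A.1 Known Results

For a discrete set $X$ in Euclidean space, write $\rho_\omega(X)=\sum_{x\in X}e^{-\pi\|x\|_2^2/\omega^2}$. The determinant and the dual $\Gamma^*$ of a lattice $\Gamma$ are taken within its span. The zero lattice has determinant 1. We use four known results.

**(F1) Shattering** (Pajor, 1985). A set $\mathcal A\subseteq\{0,1\}^H$ shatters at least $|\mathcal A|$ subsets of $H$. Here $I$ is shattered if the restrictions of the members of $\mathcal A$ to $I$ give all of $\{0,1\}^I$.

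**(F2) Vector balancing** (Banaszczyk, 1998). Any finite list of vectors in the Euclidean unit ball of $\mathbb R^k$ has a signed sum of $\ell_\infty$ norm $O(\sqrt{\log(2k)})$.

**(F3) Poisson summation.** For $w$ in the span of a lattice $\Gamma$,

$$
\rho_\omega(\Gamma+w)=\frac{\omega^{\operatorname{rank}\Gamma}}{\det\Gamma}\sum_{v\in\Gamma^*}e^{-\pi\omega^2\|v\|_2^2}\cos(2\pi\langle v,w\rangle).
$$

In particular, $\rho_\omega(\Gamma+w)\le\rho_\omega(\Gamma)$. This inequality also holds for $w$ outside the span, since an orthogonal component only decreases the left side.

**(F4) Reverse Minkowski theorem** (Regev and Stephens-Davidowitz, 2024). Suppose $\Gamma$ has rank at most $k$ and all its sublattices have determinant at least 1. Then $\rho_{1/t}(\Gamma)\le3/2$ for $t\ge10(\log k+2)$.

### A.2 Using One Summand Many Times

For a finite family $(g_i)_{i\in I}$ in $G$, put

$$
\Sigma_L(I)=\Big\{\sum_{i\in I}a_ig_i:\ a_i\in\mathbb Z,\ |a_i|\le L\Big\}.
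$$

This is the $L$-fold sumset of $\Sigma_1(I)$. Call the family *small* if its subset sums take at most $2^s$ values. A small family has $|\Sigma_1(I)|\le4^s$, and all its subfamilies are small.

**Lemma A.1.** *Let $(g_i)_{i\in H}$ be small and let $L$ be a power of two. Form $I\subseteq H$ by keeping each index independently with probability $1/L$. Then*

$$
\Pr[\Sigma_L(I)\subseteq\Sigma_1(H)]\ge L^{-s}.
$$

*Proof.* First let $L=2$. There is a set $\mathcal A\subseteq\{0,1\}^H$ of size at least $2^{|H|-s}$ on which $u\mapsto\sum_iu_ig_i$ is constant. By (F1), it shatters $I$ with probability at least $2^{-s}$.

Suppose it does. For any $a\in\{0,\pm1\}^I$ there are $u,u'\in\mathcal A$ with $(u-u')|_I=a$, and then

$$
\sum_{i\in I}a_ig_i=\sum_{i\in H\setminus I}(u_i'-u_i)g_i .
$$

Thus $\Sigma_1(I)\subseteq\Sigma_1(H\setminus I)$. It follows that $\Sigma_2(I)\subseteq\Sigma_1(I)+\Sigma_1(H\setminus I)=\Sigma_1(H)$.

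For $L=2^J$, generate $H=I_0\supseteq\dots\supseteq I_J=I$, where each set is a uniformly random subset of the previous one. Given the earlier sets, $\Sigma_2(I_j)\subseteq\Sigma_1(I_{j-1})$ has probability at least $2^{-s}$. If all $J$ inclusions hold, taking sumsets gives $\Sigma_{2^j}(I_j)\subseteq\Sigma_{2^{j-1}}(I_{j-1})$ for every $j$. □

### A.3 Replacing Group Elements by Short Real Vectors

Let $\xi$ be the random integer with $\Pr[\xi=j]$ proportional to $e^{-\pi j^2}$. Direct calculation gives $\Pr[|\xi|=1]>0.078$ and $\Pr[|\xi|\le1]>0.999$.

For a family $(g_i)_{i\in B}$, define $\phi:\mathbb Z^B\to G$ by $\phi(a)=\sum_ia_ig_i$, and let $\Lambda=\ker\phi$. Let $\nu_B$ be the law of $\sum_i\xi_ig_i$, where the $\xi_i$ are independent copies of $\xi$. By (F3),

$$
\frac{\nu_B(\phi(a))}{\nu_B(0)}=\frac{\rho_1(\Lambda+a)}{\rho_1(\Lambda)}\le1. \tag{2}
$$

Say that $B$ *covers* $g\in G$ if $g$ is a member of the family or $\nu_B(g)\ge\nu_B(0)/2$.

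**Lemma A.2.** *Every small family has a subfamily $B$ of size at most $36s$ that covers all its members.*

*Proof.* Start with $B=\emptyset$ and add an uncovered member for as long as one exists. Adding an uncovered $g$ replaces $\nu_B(0)$ by $\sum_j\Pr[\xi=j]\,\nu_B(-jg)$. By (2) and the symmetry of $\nu_B$, this is at most $(1-0.078/2)\,\nu_B(0)$. So after $k$ steps, $\nu_B(0)\le0.961^k$.

On the other hand, $\nu_B$ gives mass at least $0.999^k$ to $\Sigma_1(B)$, which has at most $4^s$ elements. By (2), $\nu_B(0)\ge0.999^k4^{-s}$. Hence $k\le2s/\log(0.999/0.961)\le36s$. □

The next lemma splits $\Lambda$ into a dense sublattice and a sparse quotient. The splitting is a step of the canonical filtration of a lattice (Grayson, 1984), which Regev and Stephens-Davidowitz (2024) also use.

**Lemma A.3.** *Let $|B|\le36s$ and let $\sigma\ge2$ be an integer. Put $t=10(\log(36s)+2)$ and $R=2\sigma t^{5/2}$. There is an orthogonal projection $P$ of $\mathbb R^B$ with the following properties.*

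1. *Every element covered by $B$ equals $\phi(a)$ for some $a\in\mathbb Z^B$ with $\|Pa\|_2\le1$.*
2. *For every $a\in\mathbb Z^B$ there is $a'\in\mathbb Z^B$ with $\phi(a')=\phi(a)$ and $\|a'\|_\infty\le\|Pa\|_\infty+R$.*
3. *$|\Sigma_\sigma(B)|\ge\frac23\sigma^{(\operatorname{rank}P)/2}$.*

*Proof.* Put $r=2\sigma t$ and $\omega=rt$. Choose a sublattice $\Lambda_0\subseteq\Lambda$ minimizing $\det\Lambda_0/r^{\operatorname{rank}\Lambda_0}$. The minimum exists because squared determinants are positive integers. Let $W$ be the span of $\Lambda_0$. By minimality, $\Lambda_0=\Lambda\cap W$. Let $P$ be the projection onto $W^\perp$, and let $\Lambda_1$ be the lattice $P\Lambda$.

A sublattice $\Gamma\subseteq\Lambda_1$ of rank $j$ has a preimage in $\Lambda$ of rank $\operatorname{rank}\Lambda_0+j$ and determinant $\det\Lambda_0\det\Gamma$. Minimality gives $\det\Gamma\ge r^j$.

Similarly, let $\Gamma\subseteq\Lambda_0^*$ be a primitive sublattice of rank $j$. Then $\Lambda_0\cap\Gamma^\perp$ has rank $\operatorname{rank}\Lambda_0-j$ and determinant $\det\Lambda_0\det\Gamma$. Hence $\det\Gamma\ge r^{-j}$, and the same follows for non-primitive sublattices.

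Applying (F4) to $\Lambda_1/r$ and $r\Lambda_0^*$, and then using (F3), we obtain

$$
\rho_{2\sigma}(\Lambda_1+w)\le\tfrac32\ \text{ for all }w,\qquad\qquad\rho_{1/\omega}(\Lambda_0^*)\le\tfrac32. \tag{3}
$$

*Property 1.* For a member of the family, take a standard basis vector. Any other covered element has positive probability under $\nu_B$, so it equals $\phi(a)$ for some $a$. Group the points of $\Lambda+a$ by their image under $P$. Each group is a translate of $\Lambda_0$, so (2) and (F3) give

$$
\tfrac12\rho_1(\Lambda)\le\rho_1(\Lambda+a)\le\rho_1(\Lambda_1+Pa)\,\rho_1(\Lambda_0).
$$

Since $\Lambda_0\subseteq\Lambda$, we get $\rho_1(\Lambda_1+Pa)\ge1/2$. If every point of $\Lambda_1+Pa$ had norm greater than 1, then (3) would give

$$
\rho_1(\Lambda_1+Pa)\le e^{-3\pi/4}\rho_{2\sigma}(\Lambda_1+Pa)<\tfrac12 .
$$

So some point of $\Lambda+a$ has a projection of norm at most 1.

*Property 2.* By (F3) and (3), the values of $\rho_\omega(\Lambda_0+w)$ for $w\in W$ are within a factor 3 of one another. Take $w=a-Pa\in W$. Sample $X\in\Lambda_0+w$ with probability proportional to $e^{-\pi\|X\|_2^2/\omega^2}$. For $v\in\mathbb R^B$ with projection $v'$ onto $W$, completing the square gives

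$$
\mathbb E\,e^{2\pi\langle v,X\rangle/\omega^2}=e^{\pi\|v'\|_2^2/\omega^2}\,\frac{\rho_\omega(\Lambda_0+w-v')}{\rho_\omega(\Lambda_0+w)}\le3e^{\pi\|v\|_2^2/\omega^2}.
$$

Take $v=\pm Re_i$ and note that $R=\omega\sqrt t$. Markov's inequality and a union bound give $\Pr[\|X\|_\infty>R]\le6|B|e^{-\pi t}<1$. For an outcome with $\|X\|_\infty\le R$, the vector $a'=Pa+X$ lies in $a+\Lambda_0$ and has the required norm.

*Property 3.* Let $q=\operatorname{rank}P$, and choose $q$ indices $i$ for which the vectors $Pe_i$ are linearly independent. Consider the $(2\sigma+1)^q$ integer vectors $a$ supported on these indices with $\|a\|_\infty\le\sigma$. Their projections are distinct and have norm at most $\sigma\sqrt q$. Each projection therefore has $\rho_{2\sigma}$-weight at least $e^{-\pi q/4}$.

Vectors with the same value of $\phi$ project into one coset of $\Lambda_1$. By (3), at most $\frac32e^{\pi q/4}$ of them share a value. The claim follows because $(2\sigma+1)e^{-\pi/4}\ge\sqrt\sigma$. □

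### A.4 Choosing the Reserved Positions

We now work in the setting of Theorem 4.3. Call the token $m$ *blank*, put $M=m-1$, and define $g_{i,y}=f_i(y)-f_i(m)$. Any family of these elements with distinct positions $i$ is small, because each of its subset sums has the form $S(x)-S(m,\dots,m)$.

We need a family that can be used many times and that also covers most of the $g_{i,y}$. Lemma A.1 guarantees the first property only with exponentially small probability. A sample compression argument, in the style of Littlestone and Warmuth (1986), shows that the second fails with still smaller probability.

**Lemma A.4.** *Let $L$ be a power of two with $N\ge64sL(\ln L+112)$. There are sets $B\subseteq H\subseteq[N]$ and tokens $y_i\in[M]$ such that, for the family $g_i=g_{i,y_i}$:*

1. *$|H|\le N/4$ and $|B|\le36s$.*
2. *$\Sigma_L(B)\subseteq\Sigma_1(H)$.*
3. *$B$ covers $g_{i,y}$ for at least $\frac34NM$ pairs $(i,y)\in[N]\times[M]$.*

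*Proof.* Make the following choices independently. Choose each $y_i$ uniformly in $[M]$, put each position in $H$ with probability $1/8$, and put each member of $H$ in $I$ with probability $1/L$. A position then belongs to $I$ with probability $\eta=1/(8L)$. By Markov's inequality, and by Lemma A.1 applied for fixed $H$ and $(y_i)$,

$$
\Pr\big[\,|H|\le N/4\ \text{ and }\ \Sigma_L(I)\subseteq\Sigma_1(H)\,\big]\ge\tfrac12L^{-s}. \tag{4}
$$

Consider a fixed set of $k\le36s$ pairs $(i,y)$ with distinct positions. Call it *poor* if the corresponding family leaves $g_{i,y}$ uncovered for more than $NM/4$ pairs. Say that it *survives* if it is contained in $\{(i,y_i):i\in I\}$ and covers $g_{i,y_i}$ for every $i\in I$.

For a poor set, let $\beta_i$ be the fraction of tokens left uncovered at position $i$, so that $\sum_i\beta_i>N/4$. By independence across positions, the set survives with probability

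$$
(\eta/M)^k\prod_{i\text{ not in the set}}(1-\eta\beta_i)\le(\eta/M)^ke^{k-\eta N/4}.
$$

There are at most $(NM)^k/k!$ sets of size $k$. So the probability that some poor set survives is at most

$$
e^{-\eta N/4}\sum_{k\le36s}(8e)^k\frac{(\eta N/8)^k}{k!}\le(8e)^{36s}e^{-N/(64L)}<\tfrac12L^{-s},
$$

where we used $36\ln(8e)<111$.

Hence there is an outcome in which the event in (4) holds and no poor set survives. For this outcome, take $B\subseteq I$ from Lemma A.2. It survives, so it is not poor. □

### A.5 Rounding Mixtures of Tokens

The following lemma combines (F2) with the rounding method of Lovász et al. (1986).

**Lemma A.5.** *Let $\mu_i$ be finitely many probability distributions on $[m]$, and let $v_{i,y}\in\mathbb R^k$ have Euclidean norm at most 2. There are tokens $x_i$ in the support of $\mu_i$ such that*

$$
\Big\|\sum_iv_{i,x_i}-\sum_{i,y}\mu_i(y)v_{i,y}\Big\|_\infty=O\big(\sqrt{\log(2k)}\big).
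$$

*Proof.* For large enough $J$, we can make all probabilities multiples of $2^{-J}$ without enlarging the supports, while changing the weighted sum by at most 1.

Suppose all probabilities are multiples of $2^{-j}$, where $j\ge1$. Each distribution has an even number of odd multiples, which we pair up. In each pair $(y,y')$, move mass $2^{-j}$ from one token to the other. All probabilities become nonnegative multiples of $2^{-(j-1)}$.

Each move changes the weighted sum by $\pm2^{-j}(v_{i,y}-v_{i,y'})$, with a sign of our choice. By (F2), the total change can be made $O(2^{-j}\sqrt{\log(2k)})$. Repeat this for $j=J,\dots,1$ and sum the errors. □

### A.6 Proof of Theorem 4.3

Write $\kappa$ for $\kappa_N$. All implicit constants below are independent of $C_0$.

**Parameters.** Put $u=N/s\ge C_0\log^3s$ and $\sigma=\lceil u^{1/12}\rceil$. Take $R$ from Lemma A.3. Let $\gamma=O(\sqrt{\log s})$ bound the error of Lemma A.5 in dimensions up to $36s+1$. Let $L$ be the least power of two that is at least $R+2\gamma$.

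Since $\log s\le u^{1/3}$, we have $L=O(\sigma\log^{5/2}s)=O(u^{11/12})$. Hence $u\ge64L(\ln L+112)$ when $C_0$ is large. Take $H$, $B$ and $(y_i)$ from Lemma A.4, and take $P$ from Lemma A.3.

Since $\sigma\le L$, we have $|\Sigma_\sigma(B)|\le|\Sigma_1(H)|\le4^s$. Property 3 of Lemma A.3 now gives

$$
\operatorname{rank}P\le\frac{5s}{\log\sigma}\le60\kappa. \tag{5}
$$

**Usable tokens.** Call $(i,y)\in[N]\times[M]$ *usable* if $i\notin H$ and $B$ covers $g_{i,y}$. At least $NM/2$ pairs are usable. For each of them, use property 1 to choose $a_{i,y}\in\mathbb Z^B$ with

$$
\phi(a_{i,y})=g_{i,y},\qquad\|Pa_{i,y}\|_2\le1 .
$$

For the blank token put $a_{i,m}=0$.

Let $N_y$ be the number of usable pairs with token $y$. At least $M/3$ tokens have $N_y\ge N/4$, since otherwise fewer than $NM/2$ pairs would be usable. At most $M/8$ tokens occur more than $2N/M$ times among $(y_i)_{i\in H}$. So for large $C_0$ there is a set $Y$ of $120\kappa$ tokens, each having $N_y\ge N/4$ and occurring at most $2N/M$ times among $(y_i)_{i\in H}$.

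**A fractional collision.** This step adapts the argument of Gluskin and Ganguly. Consider the linear map

$$
\mathbb R^Y\ni w\ \longmapsto\ \sum_{y\in Y}\frac{w_y}{N_y}\sum_{i:\,(i,y)\text{ usable}}Pa_{i,y}.
$$

By (5), its kernel has dimension at least $|Y|/2$. The orthogonal projection $\Pi$ onto the kernel has trace at least $|Y|/2$, so $\Pi_{zz}\ge1/2$ for some $z\in Y$. The kernel vector $w=\Pi e_z$ satisfies $w_z\ge1/2$ and $\|w\|_1\le\sqrt{|Y|}$.

Put $\Delta=N/(4\sqrt{|Y|})$. For $i\notin H$, define two distributions $\mu_i^+$ and $\mu_i^-$ by

$$
\mu_i^\pm(y)=\frac{\Delta\max\{\pm w_y,0\}}{N_y}\qquad\text{for }y\in Y\text{ with }(i,y)\text{ usable},
$$

and place the remaining mass on the blank token. This is possible because the displayed masses sum to at most $4\Delta\|w\|_1/N\le1$.

Since $w$ is in the kernel, $\sum_{i,y}\mu_i^\pm(y)Pa_{i,y}$ is the same for both signs. The total mass on $z$ is $\Delta w_z\ge\Delta/2$ under $\mu^+$ and zero under $\mu^-$.

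**Rounding.** Apply Lemma A.5 to $\mu^+$ and to $\mu^-$, with the vectors $(Pa_{i,y},\mathbf 1[y=z])$. We obtain tokens $x_i$ and $x_i'$ for $i\notin H$. On these positions, $z$ occurs at least $\Delta/2-2\gamma$ more times in $x$ than in $x'$. Moreover, the integer vector

$$
a=\sum_{i\notin H}\big(a_{i,x_i}-a_{i,x_i'}\big)
$$

satisfies $\|Pa\|_\infty\le2\gamma$ and $\phi(a)=\sum_{i\notin H}\big(f_i(x_i)-f_i(x_i')\big)$.

**Exact correction.** By property 2 of Lemma A.3, $\phi(a)\in\Sigma_L(B)\subseteq\Sigma_1(H)$. Write $\phi(a)=\sum_{i\in H}\varepsilon_ig_{i,y_i}$ with $\varepsilon_i\in\{0,\pm1\}$. For $i\in H$, set

$$
(x_i,x_i')=\begin{cases}(m,y_i)&\text{if }\varepsilon_i=1,\\(y_i,m)&\text{if }\varepsilon_i=-1,\\(m,m)&\text{if }\varepsilon_i=0.\end{cases}
$$

These positions contribute $-\phi(a)$ to $S(x)-S(x')$, so $S(x)=S(x')$. They contain $z$ at most $2N/M$ times, so

$$
c_z(x)-c_z(x')\ge\frac{N}{88\sqrt\kappa}-2\gamma-\frac{2N}{M}.
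$$

Finally, $\kappa\le s$ gives $N/\sqrt\kappa\ge C_0\sqrt s$, and we have $M\ge C_0\kappa/2$. Both subtracted terms are therefore $O(N/(C_0\sqrt\kappa))$. For large $C_0$, the difference is at least $N/(100\sqrt\kappa)$. □

## B Proofs from Section 4.3

*Proof of Corollary 4.5.* We may assume $V>0$. Fix $x_n=1$, and process the heads in order. For head $j$, maximize $\alpha_{ij}$ over all positions $i$ not yet fixed and all tokens at those positions. Fix a maximizing token at its position. Rescale the weights of head $j$ so that this maximum is 1, which does not change the output of the head. After $h$ steps, $Z_j\ge1$ for every $j$, and all weights at unfixed positions are at most 1.

Choose $N=\lfloor n/3\rfloor$ unfixed positions. At these positions, $\alpha_{ij}$ and the coordinates of $\alpha_{ij}v_{ij}/V$ lie in $[-1,1]$. Define $f_i$ by rounding these numbers toward zero to multiples of $\delta=1/(4n(1+\lambda V))$. Each coordinate of $\sum_if_i(x_i)$ takes at most $2N/\delta+1\le2^p$ values. As in the proof of Theorem 4.1, Theorem 4.3 gives two assignments with equal rounded sums whose counts of some token $z$ differ by $\Omega(n/\sqrt\kappa)$.

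Fill the remaining positions with $z$. Since $h\le n/C$, there are $n-N-h-1\ge N+h+1$ of them. Thus $z$ is a most frequent token in both inputs, and the correct answers differ by $\Omega(n/\sqrt\kappa)$.

The true sums for the two inputs satisfy $|Z_j-Z_j'|\le2N\delta$ and $\|A_j-A_j'\|_\infty\le2N\delta V$. Hence

$$
\Big\|\frac{A_j}{Z_j}-\frac{A_j'}{Z_j'}\Big\|_\infty\le\frac{\|A_j-A_j'\|_\infty}{Z_j}+\Big\|\frac{A_j'}{Z_j'}\Big\|_\infty\frac{|Z_j-Z_j'|}{Z_j}\le4N\delta V .
$$

The two outputs therefore differ by at most $4N\delta V\lambda\le1$. Since $n/\sqrt\kappa\ge C$, one of them has error $\Omega(n/\sqrt\kappa)$ when $C$ is large. □

*Proof of Corollary 4.6.* The maps $f_1,\dots,f_N$ in (1) are now the same for every query. Take $x$, $x'$ and $z$ from Theorem 4.3, and extend both prefixes to length $n$ with copies of $z$. The two inputs have the same query and the same sum, so they receive the same output. Their QC answers differ by $\Omega(n/\sqrt\kappa)$. □
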